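# Superconvergence of incremental data compression for PDE-constrained optimization with noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the inexact gradient method in which the forward solution of a time-dependent PDE is compressed by incremental proper orthogonal decomposition (iPOD) before it enters the adjoint equation. Existing estimates bound the resulting solution error by a multiple of the compression error $\epsilon$. We prove that Gaussian observation noise of level $\sigma$ doubles this order. For every linear constraint, singular value truncation changes the assimilated trajectory by at most $C\epsilon^2/\sigma$, and the optimal value by at most $C\epsilon^3/\sigma$, in expectation. Up to logarithms, $C$ is the mean square of the number of stored modes. No singular value gap, symmetry, or smoothness in time is required. Examples show that both rates are sharp up to logarithms, and that the gain can be lost without noise or with the other truncation used in iPOD. For nonlinear constraints we obtain a weaker, local estimate.

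## 1 Introduction

Gradient methods for time-dependent PDE-constrained optimization need the forward solution in reverse order, and storing it is often the main obstacle in large computations. A common remedy is lossy compression, by quantization [6, 7], randomized sketching [8], or the iPOD [2–5]. The price is an error in the gradient, and hence in the computed solution.

Li, Singler and He [1] analyzed this error for the iPOD applied to data assimilation. They bound the gradient error by a multiple of the compression error $\epsilon$ and deduce convergence up to a residual error. For a linear constraint, this gives $O(\epsilon)$ in the solution and $O(\epsilon^2)$ in the objective function. The gradient estimates for quantization and sketching [7, 8] are also linear in the compression error. Zhang [4] recently improved the dependence of the iPOD error on the number of time steps, which leaves these orders unchanged.

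These gradient estimates use only the size of the compression error. However, the iPOD error consists of discarded singular vectors of a matrix that depends on the unknown being optimized. We ask whether it really affects the optimal solution to first order.

For linear constraints and noisy observations, the answer depends on which of the two iPOD truncations is used. Let $\epsilon_p$ and $\epsilon_{sv}$ bound the errors from $p$-truncation and from singular value truncation (SV-truncation), and let $\sigma$ be the noise level. We prove that the expected limiting error in the trajectory, measured in the norm of the data misfit, is at most
$$
\Lambda\epsilon_p+160\,\Lambda^2\mathcal N\,\frac{(\epsilon_p+\epsilon_{sv})\,\epsilon_{sv}}{\sigma}.
$$
Here $\Lambda$ is logarithmic in the regularization parameter, and $\mathcal N$ is, up to logarithms, at most the mean square of the number of stored modes. Thus SV-truncation contributes only to second order. The first-order term for $p$-truncation cannot be removed.

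The proof makes an algebraic observation of Flanders [11] quantitative: if $U$ has maximal rank in a space of matrices, then every matrix in the space maps the kernel of $U$ into its range. Noise takes the place of maximality, in the spirit of smoothed analysis [18]. We borrow three tools:

- Gaussian rotation [12], which Kane [13] combined with counting zeros of trigonometric polynomials;
- Crofton's formula, as used for rational curves in [14, 15];
- the division of a data stream according to the doubling of a determinant [16].

Section 2 collects facts about the iPOD, and Section 3 states the optimization problem and the method. Section 4 proves the error estimates. Section 5 gives examples showing sharpness, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and effective rank

All spaces are real and finite dimensional. We use orthonormal coordinates, so the weighted SVD of [1, 3] becomes the standard SVD. For matrices, $(\cdot,\cdot)$ and $\|\cdot\|$ are the Hilbert–Schmidt inner product and norm, and $\|\cdot\|_2$ is the operator norm. The first $j$ columns of $U$ are denoted by $U^j$.

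For $\rho>0$ we measure the effective rank of $U$ by
$$
N_\rho(U)=\log_2\det(I+\rho^{-2}U^TU).
$$
Recall that $G\mapsto\log\det(I+G)$ is monotone and subadditive on positive semidefinite matrices.

**Lemma 1.** *If $\operatorname{rank}\widetilde U\le r$ and $\|U-\widetilde U\|\le\rho$, then*
$$
N_\rho(U)\le r\log_2(1+\|U\|_2^2/\rho^2)+2 .
$$

*Proof.* The first $r$ singular values contribute at most the first term. The squares of the others sum to at most $\rho^2$, and $\log_2(1+t)\le2t$. ∎

### 2.2 Incremental proper orthogonal decomposition

We work in exact arithmetic, with ties resolved by a fixed measurable rule.

**Definition 1.** Let $U=[u_1\ \cdots\ u_n]\in\mathbb R^{m\times n}$, and let $\widetilde U_0$ be empty. At step $j$, form $\widetilde U_j$ by removing some nonzero terms $\mu_\alpha v_\alpha w_\alpha^T$, possibly none, from an SVD of $[\widetilde U_{j-1}\ \ u_j]$. We call $\widetilde U_n$ an *SV-compression* of $U$, and $U-\widetilde U_n$ its *error*.

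This includes truncation after every column, after every block of columns, or only at the end. We pad the vectors $w_\alpha$ with zeros when needed. The orthogonality in the next lemma is known [9, 10].

**Lemma 2.** *Let $E$ be the error of an SV-compression of $U$. Then the $w_\alpha$ are orthonormal, $E=\sum_\alpha\mu_\alpha v_\alpha w_\alpha^T$, and $Uw_\alpha=Ew_\alpha$. If the term $\alpha$ is removed at step $j$, then*
$$
\|(U^j)^Tv_\alpha\|\le\|E\|.
$$

*Proof.* The vectors $w_\alpha$ removed at step $j$ are orthonormal and lie in the kernel of $\widetilde U_j$. Any vector in this kernel, once padded, lies in the kernel of $[\widetilde U_j\ \ u_{j+1}]$. It is therefore orthogonal to the vectors removed at step $j+1$, and it lies in the kernel of $\widetilde U_{j+1}$. Induction gives orthonormality and $\widetilde U_nw_\alpha=0$.

We also have $U^j=\widetilde U_j+E_{\le j}$, where $E_{\le j}$ is the sum of the terms removed up to step $j$. Taking $j=n$ gives the two identities. Finally, $\widetilde U_j^Tv_\alpha=0$ for a term removed at step $j$, and $\|E_{\le j}\|\le\|E\|$ by orthonormality. ∎

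The iPOD in [1, Algorithm 1] applies SV-truncation below a threshold $\mathtt{tol}_{sv}$. It also applies *$p$-truncation*: a column within $\mathtt{tol}_p$ of the span of the current modes is replaced by its projection onto that span, and the update is then exact.

Collect the discarded projection residuals in a matrix $E_p$. The output $\widetilde U$ is then an SV-compression of $U-E_p$, whose error we call $E_{sv}$. Throughout,
$$
E=U-\widetilde U=E_p+E_{sv},\qquad \|E_p\|\le\epsilon_p,\quad \|E_{sv}\|\le\epsilon_{sv},\quad \epsilon=\epsilon_p+\epsilon_{sv}>0, \tag{1}
$$
where $\epsilon_p$ and $\epsilon_{sv}$ are deterministic. By Lemma 2, one can always take $\epsilon_p=\sqrt n\,\mathtt{tol}_p$ and $\epsilon_{sv}=\sqrt n\,\mathtt{tol}_{sv}$; compare [4].

## 3 iPOD data compression for data assimilation with noisy observations

Consider a uniquely solvable, fully discrete linear PDE with unknown initial value $x$ in a Hilbert space $X$:
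$$
\frac{u_h^{j}-u_h^{j-1}}{\tau}+\mathcal A^ju_h^j=f^j\quad(1\le j\le n),\qquad u_h^0=x. \tag{2}
$$
Let $\mathcal C^j$ be linear observation operators into a Hilbert space $\mathscr H\cong\mathbb R^m$. The matrix with columns $\tau^{1/2}\mathcal C^ju_h^j$ has the form
$$
U(x)=Z+Sx,\qquad S:X\to\mathbb R^{m\times n}\ \text{linear}.
$$
Only this affine form is used below. Other time discretizations, and unknown source terms or boundary data, are therefore covered as well.

The data assimilation problem is to minimize
$$
J(x)=\frac12\|U(x)-\widehat U\|^2+\frac\gamma2\|x\|^2,\qquad \widehat U=\overline U+\sigma\Gamma. \tag{3}
$$
Here $\gamma,\sigma>0$, the matrix $\overline U$ is arbitrary, and $\Gamma$ has independent standard normal entries. We write $x^\star$ for the minimizer with the noisy data.

The adjoint equation needs only the matrix $U(x)$, which we compress in the inner product of $\mathscr H$. For $\mathcal C^j=I$ and the $L^2$ misfit, this is exactly the choice in [1, Theorem 7]. The computed gradient is
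$$
\widetilde\nabla J(x)=S^*(\widetilde U-\widehat U)+\gamma x=\nabla J(x)-S^*E. \tag{4}
$$
The inexact gradient method [1, Algorithm 3] and the usual gradient method are
$$
x^{(i+1)}=x^{(i)}-\kappa\widetilde\nabla J(x^{(i)}),\qquad y^{(i+1)}=y^{(i)}-\kappa\nabla J(y^{(i)}), \tag{5}
$$
with the same deterministic starting point.

**Remark 1.** Gaussian noise with covariance at least $\sigma^2I$ is the sum of $\sigma\Gamma$ and an independent remainder. Conditioning on the remainder extends our results for linear constraints to such noise. For independent nodal noise of standard deviation $s$, one can take $\sigma^2=s^2\tau\lambda_{\min}$, where $\lambda_{\min}$ is the smallest eigenvalue of the mass matrix.

## 4 Analysis for the inexact gradient method

We first estimate the SV-truncation error of an arbitrary Gaussian matrix. We then apply the estimate at approximate stationary points, and finally along the iteration (5).

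### 4.1 iPOD error estimate for Gaussian data

The first lemma bounds the length of the curve traced by the graph of a moving matrix.

**Lemma 3.** *Let $V(\theta)=V_0+V_1\cos\theta+V_2\sin\theta\in\mathbb R^{m\times j}$, where the rows of $V_1$ and $V_2$ together span a space of dimension at most $d$. For $\rho>0$, set*
$$
L=\rho^2I+VV^T,\qquad R=\rho^2I+V^TV,\qquad z=\rho\,\|L^{-1/2}V'R^{-1/2}\|.
$$
*Then $\int_0^{2\pi}z(\theta)\,d\theta\le2\pi d$.*

*Proof.* Let $p(\theta)\ne0$ be the exterior product of the columns of
$$
G(\theta)=\begin{bmatrix}V(\theta)\\ \rho I\end{bmatrix}.
$$
Multiplying $G$ on the right by a constant invertible matrix multiplies $p$ by a nonzero constant. A suitable orthogonal matrix leaves at most $d$ columns dependent on $\theta$. Hence $p$ is a trigonometric polynomial of degree at most $d$.

We claim that $p/\|p\|$ has speed $z$. Fix $\theta_0$, and let $q_1,\dots,q_j$ be the columns of $G(\theta)R(\theta_0)^{-1/2}$. They are orthonormal at $\theta_0$. Let $\Pi=GR^{-1}G^T$ be the projection onto their span there. The component of $(q_1\wedge\dots\wedge q_j)'$ orthogonal to $q_1\wedge\dots\wedge q_j$ is
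$$
\sum_{l=1}^j q_1\wedge\dots\wedge(I-\Pi)q_l'\wedge\dots\wedge q_j .
$$
The summands are orthogonal, so the speed is $\|(I-\Pi)G'R^{-1/2}\|$. The lower block of $G'$ vanishes, and the upper left block of $I-\Pi$ is $I-VR^{-1}V^T=\rho^2L^{-1}$. This proves the claim.

Crofton's formula [14, Theorem 3.1] states that the length of $p/\|p\|$ is $\pi$ times the expected number of zeros of $\theta\mapsto(a,p(\theta))$, where $a$ is a standard Gaussian vector. Almost surely there are at most $2d$ zeros in a period. ∎

The compressed iterates are not Gaussian, so we need an estimate that tolerates perturbations of the data.

**Definition 2.** Let $\mathcal E_\rho(U)$ be the set of errors $E$ of SV-compressions of matrices $W$ such that $\|W-U\|+\|E\|\le\rho$.

**Theorem 4.** *Let $U=U_0+Tg$, where $U_0\in\mathbb R^{m\times n}$, the map $T$ is linear, and $g$ is a standard Gaussian vector. For every $\rho>0$ there is a random variable $\Theta=\Theta(g)$ such that*
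$$
\|T^*E\|\le\Theta\,\rho\,\|E\|\quad\text{for all }E\in\mathcal E_\rho(U),\qquad \mathbb E\,\Theta\le80\,\mathbb E\,(1+N_\rho(U))^2 .
$$

*Proof.* Let $g'$ be an independent copy of $g$, and put $A=Tg$ and $B=Tg'$. For every $\theta$, the pair
$$
A_\theta=A\cos\theta+B\sin\theta,\qquad B_\theta=-A\sin\theta+B\cos\theta
$$
has the same law as $(A,B)$. Call a quantity *invariant* if it is unchanged when $(A,B)$ is replaced by $(A_\theta,B_\theta)$. Define
$$
Y=\begin{bmatrix}U_0\\A\\B\end{bmatrix}\in\mathbb R^{3m\times n},\qquad \nu=N_\rho(Y).
$$
The matrices $A^TA+B^TB$ and $Y^TY$ are invariant, and hence so is every $N_\rho(Y^j)$.

*Step 1: reduction of the rank.* Let $P$ be the spectral projection of $A^TA+B^TB$ for the eigenvalues above $\rho^2$, and let $d=\operatorname{rank}P$. Both are invariant. Since $\min(1,t)\le\log_2(1+t)$ for $t\ge0$, we have
$$
d\le\nu,\qquad \|B(I-P)\|\le\rho\sqrt\nu,\qquad \|A(I-P)\|_2\le\rho. \tag{6}
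$$
Put $V(\theta)=U_0+A_\theta P$. Then $V'(\theta)=B_\theta P$ and $\|V(0)-U\|_2\le\rho$. Let $L_j,R_j,z_j$ be the quantities of Lemma 3 for $V^j(\theta)$. That lemma gives
$$
\frac1{2\pi}\int_0^{2\pi}z_j(\theta)\,d\theta\le\nu\qquad(1\le j\le n). \tag{7}
$$

*Step 2: an invariant partition of the time steps.* Set $a_1=1$. Let $b_k\le n$ be the largest index with $N_\rho(Y^{b_k})\le N_\rho(Y^{a_k})+1$, and set $a_{k+1}=b_k+1$, until $n$ is reached. The intervals $[a_k,b_k]$ are invariant. Since $N_\rho(Y^{a_{k+1}})>N_\rho(Y^{a_k})+1$, there are at most $1+\nu$ of them.

Let $\mathcal L_j=I+\rho^{-2}Y^j(Y^j)^T$, so that $\log_2\det\mathcal L_j=N_\rho(Y^j)$. For $j\in[a_k,b_k]$, the eigenvalues of $\mathcal L_j^{-1/2}\mathcal L_{b_k}\mathcal L_j^{-1/2}$ are at least $1$ and have product at most $2$. Thus $\mathcal L_{b_k}\preceq2\mathcal L_j$. Testing this with $(v,v,0)$, where $v\in\mathbb R^m$ is a unit vector, gives
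$$
\|(U^{b_k})^Tv\|^2\le2\|(U^j)^Tv\|^2+2\rho^2 . \tag{8}
$$

*Step 3: the error from one interval.* Let $E\in\mathcal E_\rho(U)$. Fix $k$, write $b=b_k$, and let $E_k=\sum\mu_\alpha v_\alpha w_\alpha^T$ collect the terms removed at steps in $[a_k,b]$. Its columns after the $b$-th vanish, so we may regard it as an $m\times b$ matrix. Let $Q$ project onto the span of these $w_\alpha$. By Lemma 2, $\|E_k\|\le\|E\|$.

If $\alpha$ is removed at step $j$, then Lemma 2 and Definition 2 give $\|(U^j)^Tv_\alpha\|\le\rho$. By (8), $\|(U^b)^Tv_\alpha\|\le2\rho$. The same lemma and definition give $\|Uw\|\le\rho$ for every unit vector $w$ in the range of $Q$.

Write $L=L_b(0)$ and $R=R_b(0)$. Since $\|V(0)-U\|_2\le\rho$, we obtain
$$
v_\alpha^TLv_\alpha\le\rho^2+(3\rho)^2=10\rho^2,\qquad w^TRw\le\rho^2+(2\rho)^2=5\rho^2 .
$$
The $w_\alpha$ are orthonormal and $E_k=E_kQ$, so
$$
\|L^{1/2}E_kR^{1/2}\|\le\Big(\sum\mu_\alpha^2\,v_\alpha^TLv_\alpha\Big)^{1/2}\|QR^{1/2}\|_2\le\sqrt{50}\,\rho^2\|E_k\|.
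$$
Consequently,
$$
|(E_k,BP)|=\big|\big(L^{1/2}E_kR^{1/2},\,L^{-1/2}(BP)^bR^{-1/2}\big)\big|\le\sqrt{50}\,\rho\,\|E\|\,z_b(0).
$$
Summing over $k$ and using (6) yields
$$
|(E,B)|\le\Psi\rho\|E\|,\qquad \Psi=\sqrt{50}\sum_kz_{b_k}(0)+\sqrt\nu . \tag{9}
$$
The variable $\Psi$ depends on $g$ and $g'$, but not on $E$.

*Step 4: averaging.* Because $P$ and the intervals are invariant, $\sum_kz_{b_k}(\theta)$ has the same law for every $\theta$. Averaging over $\theta$ and using (7), we find
$$
\mathbb E\,\Psi\le\mathbb E\big[\sqrt{50}\,\nu(1+\nu)+\sqrt\nu\big]\le\sqrt{50}\,\mathbb E(1+\nu)^2 .
$$
The three matrices $W_l=U_0+A_{2\pi l/3}$, for $l=0,1,2$, each have the law of $U$. They satisfy
$$
\sum_lW_l^TW_l=3U_0^TU_0+\tfrac32(A^TA+B^TB)\succeq Y^TY .
$$
Hence $\nu\le\sum_lN_\rho(W_l)$, and so $\mathbb E(1+\nu)^2\le9\,\mathbb E(1+N_\rho(U))^2$.

Finally, fix $g$ and $E\in\mathcal E_\rho(U)$. Then $(E,B)=(T^*E,g')$ is a centered Gaussian variable whose mean absolute value is $\sqrt{2/\pi}\,\|T^*E\|$. By (9), we may take $\Theta=\sqrt{\pi/2}\;\mathbb E_{g'}\Psi$. The result follows because $9\sqrt{50}\sqrt{\pi/2}<80$. ∎

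**Remark 2.** Some dependence on the rank is necessary in Theorem 4. Take $U=\operatorname{diag}(g_1,\dots,g_r)$ and $\rho=1/r$. With probability bounded away from zero, some $|g_i|$ is at most $\rho$. Removing that entry forces $\Theta\ge r$.

### 4.2 Solution error analysis

The estimates in this subsection hold at any point where the computed gradient is small, regardless of the optimization algorithm that found it.

#### 4.2.1 Error analysis for a linear PDE constraint

Theorem 4 applies because one operator carries both the noise and the compression error into the optimal trajectory.

**Theorem 5.** *There is a random variable $\Theta$ with $\mathbb E\,\Theta\le80\,\mathbb E(1+N_{3\epsilon}(U(x^\star)))^2$ such that the following holds. If $\|\widetilde\nabla J(x)\|\le2\sqrt\gamma\,\delta$ with $\delta\le\epsilon$, then*
$$
\|U(x)-U(x^\star)\|\le\beta:=\delta+\epsilon_p+3\Theta\,\frac{\epsilon\,\epsilon_{sv}}\sigma,\qquad J(x)-J(x^\star)\le\epsilon\beta+2\delta^2 .
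$$

*Proof.* Put $H=S^*S+\gamma I$, $K=SH^{-1}S^*$ and $\Delta=x-x^\star$. By (4),
$$
H\Delta=S^*E+\widetilde\nabla J(x),\qquad S\Delta=KE+SH^{-1}\widetilde\nabla J(x). \tag{10}
$$
We have $\|K\|_2\le1$ and $\|SH^{-1}\|_2\le1/(2\sqrt\gamma)$. Hence $\|S\Delta\|\le2\epsilon$, and (1) shows that $E_{sv}\in\mathcal E_{3\epsilon}(U(x^\star))$.

On the other hand,
$$
U(x^\star)=Z+K(\overline U-Z)+\sigma K\Gamma .
$$
Theorem 4 with $T=T^*=\sigma K$ gives $\|KE_{sv}\|\le3\Theta\epsilon\epsilon_{sv}/\sigma$. The first bound now follows from (10). For the second,
$$
2(J(x)-J(x^\star))=(H\Delta,\Delta)\le\epsilon\beta+2\sqrt\gamma\,\delta\|\Delta\|\le\epsilon\beta+2\delta^2+\tfrac\gamma2\|\Delta\|^2,
$$
and the last term is at most $J(x)-J(x^\star)$. ∎

**Remark 3.** Suppose that $Z=0$ and $\epsilon_p=\delta=0$. Lemma 2 gives $(E,U(x))=\|E\|^2$, and (10) gives $U(x)=K(\widehat U+E)$. Therefore
$$
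\|U(x)-U(x^\star)\|=\|KE\|\ge\frac{\|E\|^2}{\|\widehat U\|+\|E\|}.
$$
For an unforced problem, the order in the compression error is thus never higher than two.

#### 4.2.2 Error analysis for a nonlinear PDE constraint

Now let $\mathcal C^j=I$, and add a smooth nonlinear term to (2), such as the Navier–Stokes convection term. Let $\mathcal S(W)$ be the solution operator of the scheme linearized about the trajectory $W$, so that $U'(x)=\mathcal S(U(x))$. The compressed data now also enter the adjoint operator:
$$
\widetilde\nabla J(x)=\mathcal S(\widetilde U)^*(\widetilde U-\widehat U)+\gamma x .
$$

Let $\bar x$ be a critical point of (3) for the noise-free data $\overline U$. Assume that its Hessian satisfies $H\succeq\mu I$ with $\mu>0$, and that its misfit $\eta=\|U(\bar x)-\overline U\|$ is at most $1$. Assume also that $U$ and $\mathcal S$ are bounded in $C^2$ on balls about $\bar x$ and $U(\bar x)$. Put $S=U'(\bar x)$ and $K=SH^{-1}S^*$.

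**Theorem 6.** *There are constants $c,C>0$ and a ball $\mathcal B$ about $\bar x$, depending only on $\mu$, $\gamma$, and these radii and $C^2$ bounds, with the following property. Let $s>0$ and $\epsilon+s\le c$. On the event $\sigma\|\Gamma\|\le s$, the function $J$ has a unique minimizer $x^\star$ in $\mathcal B$, and every $x\in\mathcal B$ with $\|\widetilde\nabla J(x)\|\le\delta\le\epsilon$ satisfies*
$$
\|U(x)-U(x^\star)\|\le C\Big(\delta+\epsilon_p+\epsilon(\eta+s+\epsilon)+\Theta\,\frac{\epsilon(\epsilon+s^2)}\sigma\Big).
$$
*Here $\Theta$ does not depend on $x$, and $\mathbb E\,\Theta\le80\,\mathbb E(1+N_\epsilon(U(\bar x)+\sigma K\Gamma))^2$.*

*Proof.* See Appendix A. ∎

**Remark 4.** Take $s$ to be a multiple of $\sigma\sqrt{mn}$. A first-order term remains for SV-truncation, but its coefficient is proportional to the misfit and the noise level. This estimate is local and depends on the discretization, so it is weaker than Theorem 5.

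### 4.3 Convergence analysis for the inexact gradient method

We return to linear constraints. Thresholding makes $\widetilde\nabla J$ discontinuous, so we cannot assume that the iteration converges to a zero of it. Our main result does not need this assumption.

**Theorem 7.** *Let $0<\kappa\le1/(\|S\|_2^2+\gamma)$, and suppose that (1) holds at every iteration of (5). Define*
$$
q=1-\kappa\gamma,\qquad \Lambda=1+\ln\frac1{\kappa\gamma},\qquad \mathcal N=\sup_{i\ge1}\mathbb E\big(1+N_{\Lambda\epsilon}(U(y^{(i)}))\big)^2,
$$
$$
\beta=\Lambda\epsilon_p+160\,\Lambda^2\mathcal N\,\frac{\epsilon\,\epsilon_{sv}}\sigma .
$$
*Then, for every $k\ge1$,*
$$
\mathbb E\,\|U(x^{(k)})-U(y^{(k)})\|\le\beta+\frac{q^k}k\,\epsilon_{sv}. \tag{11}
$$
*Moreover,*
$$
\limsup_{k\to\infty}\mathbb E\,\|U(x^{(k)})-U(x^\star)\|\le\beta,\qquad \limsup_{k\to\infty}\mathbb E\,[J(x^{(k)})-J(x^\star)]\le\Lambda\epsilon\beta. \tag{12}
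$$
*In particular, without $p$-truncation the bounds in (12) are $160\Lambda^2\mathcal N\epsilon^2/\sigma$ and $160\Lambda^3\mathcal N\epsilon^3/\sigma$.*

*Proof.* First, we derive a deterministic first-order bound. Let $\Delta^{(i)}=x^{(i)}-y^{(i)}$, and let $E^{(i)}$ be the compression error at $x^{(i)}$. By (4) and (5),
$$
\Delta^{(i+1)}=q\Delta^{(i)}+\kappa S^*(E^{(i)}-S\Delta^{(i)}),\qquad\Delta^{(0)}=0. \tag{13}
$$
The self-adjoint operator $G=qI-\kappa SS^*$ has spectrum in $[0,q]$. With $D_l=(qI-G)G^l$, we obtain
$$
S\Delta^{(k)}=\sum_{i=0}^{k-1}D_{k-1-i}E^{(i)},\qquad \|D_l\|_2\le\max_{0\le t\le q}(q-t)t^l\le\frac{q^{l+1}}{l+1}. \tag{14}
$$
Since $\sum_{l\ge1}q^l/l=\Lambda-1$, it follows that
$$
\|S\Delta^{(i)}\|\le(\Lambda-1)\epsilon,\qquad E_{sv}^{(i)}\in\mathcal E_{\Lambda\epsilon}(U(y^{(i)})). \tag{15}
$$

Second, we apply Theorem 4 to the exact iterates. They satisfy
$$
Sy^{(i+1)}=GSy^{(i)}+D_0(\widehat U-Z).
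$$
Thus $U(y^{(i)})$ is a deterministic matrix plus $\sigma K_i\Gamma$, where $K_i=D_0+\dots+D_{i-1}$ is self-adjoint. Theorem 4 and (15) give
$$
\mathbb E\,\|K_iE_{sv}^{(i)}\|\le80\,\Lambda\mathcal N\,\frac{\epsilon\,\epsilon_{sv}}\sigma\qquad(i\ge1). \tag{16}
$$

Third, we sum these errors. We have $D_l=\phi_{l,i}(G)K_i$, where, for $0\le t\le q$,
$$
\phi_{l,i}(t)=\frac{t^l}{1+\dots+t^{i-1}}=t^l(1-t)+\frac{t^{l+i}}{1+\dots+t^{i-1}}\le\frac{q^{l+1}}{l+1}+(1-q)q^l+\frac{q^{l+1}}i .
$$
Set $l=k-1-i$ and sum over $1\le i<k$. The first two terms contribute at most $\Lambda$. By the rearrangement inequality, the third contributes
$$
\sum_{i=1}^{k-1}\frac{q^{k-i}}i\le\sum_{i=1}^{k-1}\frac{q^i}i\le\Lambda .
$$
By (16), the terms of (14) containing $E_{sv}^{(i)}$ with $i\ge1$ therefore have total expected norm at most $160\Lambda^2\mathcal N\epsilon\epsilon_{sv}/\sigma$. The term containing $E_{sv}^{(0)}$ has norm at most $q^k\epsilon_{sv}/k$. The $p$-truncations contribute at most $\Lambda\epsilon_p$. This proves (11).

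Finally, (13) and (15) show that $\Delta^{(k)}=S^*\Omega$ for a matrix $\Omega$ with
$$
\|\Omega\|\le\frac{\kappa\Lambda\epsilon}{1-q}=\frac{\Lambda\epsilon}\gamma .
$$
Hence $\gamma\|\Delta^{(k)}\|^2=\gamma(\Omega,S\Delta^{(k)})\le\Lambda\epsilon\|S\Delta^{(k)}\|$. In the norm $\|v\|_H^2=\|Sv\|^2+\gamma\|v\|^2$, this and (15) give
$$
\tfrac12\|\Delta^{(k)}\|_H^2\le\Lambda\epsilon\|S\Delta^{(k)}\| .
$$
Now $J(x)-J(x^\star)=\frac12\|x-x^\star\|_H^2$. Also, $\|y^{(k)}-x^\star\|_H\le q^k\|y^{(0)}-x^\star\|_H$, which tends to zero in mean square. Thus (12) follows from (11). ∎

**Remark 5.** The factor $\mathcal N$ is controlled by the memory that the method actually uses. If iteration $i$ stores $r_i$ modes, then Lemma 1 and (15) give
$$
1+N_{\Lambda\epsilon}(U(y^{(i)}))\le(r_i+3)\log_2\big(2+\|U(y^{(i)})\|_2^2/\epsilon^2\big).
$$

For an a priori example, let $\mathcal A^j$ be self-adjoint and independent of $j$, with $\mathcal C^j=I$, $f^j=0$ and $n\ge2$. Then $U^TU$ is a positive semidefinite Hankel matrix. By [17], its eigenvalues satisfy $\lambda_k\le C\lambda_1e^{-ck/\log n}$ with absolute constants. Hence, on every spatial mesh,
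$$
N_\rho(U)=O\big(\log n\,\log^2(2+\|U\|_2/\rho)\big).
$$

**Remark 6.** The gradient error $\xi^{(i)}=-S^*E^{(i)}$ also improves. We have $\kappa\|\xi^{(i)}\|^2=(D_0E^{(i)},E^{(i)})\le(K_iE^{(i)},E^{(i)})$. If $\epsilon_p=0$, then (16) gives
$$
\mathbb E\,\|\xi^{(i)}\|^2\le\frac{80\Lambda\mathcal N\,\epsilon^3}{\kappa\sigma}\qquad(i\ge1).
$$
This is order $3/2$ in root mean square, compared with order $1$ in [1, Theorem 7].

**Remark 7.** The experiments in [1] use equal thresholds for the two truncations. The terms in $\beta$ are instead balanced when $\epsilon_p$ is proportional to $\epsilon_{sv}^2/\sigma$. One can also omit $p$-truncation and apply SV-truncation once per block of columns, as Definition 1 allows.

## 5 Sharpness examples

The following examples are solved exactly. In each of them $X=\mathscr H=\mathbb R^2$, $\mathcal A^j=0$, $\tau=\gamma=1$ and $x^{(0)}=0$.

### 5.1 The rates and the role of noise

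Take $n=2$, $f^j=0$, $\mathcal C^1=\operatorname{diag}(1,0)$ and $\mathcal C^2=\operatorname{diag}(0,\omega)$, with $0<\omega\le1$. Then $U(x)=\operatorname{diag}(x_1,\omega x_2)$. Let $\kappa=1/2$, $\mathtt{tol}_p=0$ and $\mathtt{tol}_{sv}=\epsilon$. The iPOD removes at most one singular value, so we may take $\epsilon_{sv}=\epsilon$.

Write $a$ and $b$ for the diagonal entries of $\widehat U$, and suppose that $|a|\ge2\epsilon$ and $\omega^2|b|<\epsilon$. By induction, the second column is always discarded, and for $i\ge1$,
$$
x^{(i)}=\Big(\frac a2,\ (1-2^{-i})\,\omega b\Big),\qquad x^\star=\Big(\frac a2,\ \frac{\omega b}{1+\omega^2}\Big).
$$
Therefore
$$
\|U(x^{(i)})-U(x^\star)\|\to\frac{\omega^4|b|}{1+\omega^2},\qquad J(x^{(i)})-J(x^\star)\to\frac{\omega^6b^2}{2(1+\omega^2)}. \tag{17}
$$

Choose $\overline U=0$ and $\omega^2=\epsilon/\sigma\le1/2$. The event $\{|a|\ge\sigma,\ \sigma/2\le|b|<\sigma\}$ has probability greater than $0.09$. On this event, the limits in (17) are at least $\epsilon^2/(3\sigma)$ and $\epsilon^3/(12\sigma)$. Here $\Lambda=1+\ln2$ and $\mathcal N=O(\log^2(\sigma/\epsilon))$. Both rates in (12) are therefore sharp in $\epsilon$ and $\sigma$, up to this logarithmic factor.

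Without noise, take $\omega=1$, $a=2\epsilon$ and $b=\epsilon/2$. The trajectory error then tends to $\epsilon/4$. Thus no second-order bound holds uniformly over deterministic data.

### 5.2 The first-order effect of $p$-truncation

Take $n=3$, $\mathcal C^j=I$, $f^1=0$ and $f^2=-f^3=\epsilon e_2$, where $e_2=(0,1)^T$. Then
$$
U(x)=[\,x\quad x+\epsilon e_2\quad x\,].
$$
Let $\overline U=U(0)$, $\kappa=1/4$, $\mathtt{tol}_p=2\epsilon$ and $\mathtt{tol}_{sv}=0$. The iPOD projects the second column onto the span of $x$ and makes no other error. We may therefore take $\epsilon_p=\epsilon$, and $\|E\|=\epsilon|x_1|/\|x\|$ for $x\ne0$.

Since $S^*S=3I$, the iteration is $x^{(i+1)}=x^\star+\frac14S^*E^{(i)}$. In particular, $\|x^{(i)}-x^\star\|\le\epsilon/4$ for $i\ge1$. On the event $|x_1^\star|\ge|x_2^\star|+\epsilon$, it follows that $|x_1^{(i)}|>|x_2^{(i)}|$, and hence
$$
\|U(x^{(i+1)})-U(x^\star)\|=\frac{\sqrt3}4\|E^{(i)}\|\ge\frac{\sqrt3}{4\sqrt2}\,\epsilon\qquad(i\ge1).
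$$
The vector $x^\star=\frac\sigma4S^*\Gamma$ is a centered isotropic Gaussian. The probability of the event thus tends to $1/2$ as $\epsilon/\sigma\to0$. Hence $p$-truncation has a first-order effect despite the noise, while Theorem 7 gives second order, up to logarithms, for SV-truncation on the same problem.

## 6 Conclusion

For linear constraints with Gaussian observation noise, SV-truncation in the iPOD perturbs the assimilated trajectory to second order and the objective function to third order. These orders are optimal, and they can fail for $p$-truncation or for noise-free data.

We have not optimized the constant or the power of the rank. Our bound improves on the first-order bound only when $\epsilon$ is small compared with $\sigma/(160\Lambda\mathcal N)$, and we do not claim that it explains the small gradient errors reported in [1, Section 5]. The optimal dependence on the rank, and a version of Theorem 6 that is uniform in the discretization, remain open.

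## Appendix A Proof of Theorem 6

All implied constants depend only on the quantities listed in the theorem. We work on the event $\sigma\|\Gamma\|\le s$.

The Hessian of $J$ at $x$ equals $H+O(\|x-\bar x\|+s)$. Choose $\mathcal B$ and $c$ so that it is at least $\frac\mu2I$ on $\mathcal B$, and so that $U(x)$ and $\widetilde U$ stay in the ball on which $\mathcal S$ is controlled.

We have $\nabla J(\bar x)=-\sigma S^*\Gamma=O(s)$. After decreasing $c$, strong convexity gives a unique minimizer $x^\star=\bar x+O(s)$ in the interior of $\mathcal B$. Expanding $\nabla J(x^\star)=0$ gives $H(x^\star-\bar x)=\sigma S^*\Gamma+O(s^2)$, and therefore
$$
U(x^\star)=U(\bar x)+\sigma K\Gamma+O(s^2). \tag{18}
$$

For $x$ as in the theorem,
$$
\nabla J(x)-\widetilde\nabla J(x)=\mathcal S(\widetilde U)^*E+\big(\mathcal S(U(x))-\mathcal S(\widetilde U)\big)^*(U(x)-\widehat U). \tag{19}
$$
The right side is $O(\epsilon)$, so strong convexity yields $\|x-x^\star\|=O(\epsilon)$. It follows that
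$$
\mathcal S(\widetilde U)=S+O(s+\epsilon),\qquad U(x)-\widehat U=O(\eta+s+\epsilon),
$$
$$
\nabla J(x)=H(x-x^\star)+O(\epsilon(s+\epsilon)),\qquad U(x)-U(x^\star)=S(x-x^\star)+O(\epsilon(s+\epsilon)).
$$
Substituting into (19) and applying $SH^{-1}$ gives
$$
U(x)-U(x^\star)=KE_{sv}+O\big(\delta+\epsilon_p+\epsilon(\eta+s+\epsilon)\big).
$$

By (18), $E_{sv}\in\mathcal E_\rho(U(\bar x)+\sigma K\Gamma)$ for $\rho=C_1(\epsilon+s^2)$, with a constant $C_1\ge1$. Theorem 4 gives $\|KE_{sv}\|\le\Theta\rho\epsilon/\sigma$. The stated bound on $\mathbb E\,\Theta$ follows because $N_\rho\le N_\epsilon$. ∎
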